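\documentclass[12pt]{article}
\usepackage{a4,amsmath,amsfonts,amssymb,amsthm}
\newcommand{\ep}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\re}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathbb I}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Poincar\'e's Observation for interacting particles\\ and the volume scale $n^{2/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Take classical particles in a cube of volume $n$ in $\re^d$, with their number and energy fixed exactly. Suppose that the pair potential is superstable and decays at least as fast as $|x|^{-2d}$, as for hard spheres or the three-dimensional Lennard-Jones fluid. At any positive density below close packing and any energy density above the ground state, we show that a typical cubic window of growing volume $k=o(n^{2/3})$ has a law close in total variation to a mixture, over parameters and boundary conditions, of grand canonical Gibbs distributions. Critical points and phase coexistence are not excluded. For lattice gases with bounded finite-range interactions, and density away from $0$ and $1$, we give an explicit bound in relative entropy on the same scale. For planar lattice gases the exponent $2/3$ is best possible: in the low-temperature Ising model, at a suitable magnetisation, windows with $k/n^{2/3}\to\infty$ are asymptotically singular to every Gibbs mixture.
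\end{abstract}

\section{Notation and Definitions}

Johnson \cite{johnson} studies the microcanonical measure on a surface $\{\sum_{i=1}^n f(x_i)=nt\}$. For a class of functions $f$, he shows that $k=o(n)$ of the coordinates are close in relative entropy to a Gibbs distribution. The case $f(x)=x^2$ is Poincar\'e's Observation, whose sharp form in total variation is due to Diaconis and Freedman \cite{df}. These results express the equivalence of ensembles, on an exact energy surface and for a growing subsystem, when the particles do not interact. Here we allow them to interact, and make no assumption that rules out a phase transition. We find that a form of the equivalence survives for $k=o(n^{2/3})$, and that it can fail beyond this scale.

We begin with notation. Write $D(p\|q)$ for relative entropy and $d_{TV}(p,q)=\int|dp-dq|\le 2$, so that $d_{TV}\le\sqrt{2D}$. The box $\Lambda=[0,L)^d$ consists of $n=L^d$ unit cells, which we identify with points of $\Z^d$. A \emph{window} $A\subseteq\Lambda$ is a cube of $k=\ell^d$ cells, and $\Av_A$ is the average over all windows of this size. The law of the contents of $A$ under a measure $p$ is $p_A$. The letters $C$ and $c$ denote positive constants, independent of $n$ and $k$, which may change from line to line.

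A configuration $\omega$ is a finite set of positions, with $|\omega|$ elements. Given a pair potential $\phi$, put
$$U(\omega)=\sum_{\{x,y\}\subseteq\omega}\phi(x-y),\qquad U(\xi|\eta)=U(\xi)+\sum_{x\in\xi,\,y\in\eta}\phi(x-y).$$
The \emph{microcanonical measure} $h$ is normalised Liouville measure for $N$ particles in $\Lambda$ on the surface $\frac12\sum|p_i|^2+U=E$. Explicitly, the positions have density proportional to
\begin{equation}\label{eq:micro}
\I(|\omega|=N)\,(E-U(\omega))_+^{\alpha},\qquad \alpha=dN/2-1,
\end{equation}
with respect to the unit Poisson process. Given the positions, the momenta are uniform on the sphere of radius $\sqrt{2K}$ in $\re^{dN}$, where $K=E-U(\omega)$.

For $\theta=(\beta,\mu)$, the \emph{Gibbs distribution} $g_{A,\theta}(\cdot|\omega)$ gives the positions $\xi\subseteq A$ a density proportional to $\exp(\mu|\xi|-\beta U(\xi|\omega\setminus A))$ with respect to the unit Poisson process on $A$. The momenta are independent $N(0,I_d/\beta)$. If $\theta_A$ is a measurable function of the positions outside $A$, define
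\begin{equation}\label{eq:mix}
g_A[p]=\int g_{A,\theta_A(\omega)}(\cdot|\omega)\,p(d\omega).
\end{equation}
This is a mixture of Gibbs distributions, in which the boundary condition has its true law under $p$.

Our main result is the following. The class $\mathcal P$ consists of the superstable potentials which decay at least as fast as $|x|^{-2d}$. Roughly, $(N,E)$ is admissible if the density is positive and below close packing, and the energy density is bounded and above the ground state. The precise conditions are Definitions \ref{def:P} and \ref{def:adm}.

\begin{theorem}\label{thm:fluid}
Let $\phi\in\mathcal P$, and let $(N,E)$ be admissible as $L\to\infty$. If $k\to\infty$ and $k=o(n^{2/3})$, there are functions $\theta_A$, with values in a fixed compact subset of $(0,\infty)\times\re$, such that
$$\Av_A\, d_{TV}\big(h_A,\,g_A[h]\big)\longrightarrow 0.$$
\end{theorem}

For a lattice gas we obtain an inequality in relative entropy. As in \cite{johnson}, it applies to any distribution on the surface. Now $\omega\in\{0,1\}^\Lambda$, with $|\omega|=\sum_v\omega_v$, and $H(\omega)=\sum_{X\subseteq\Lambda}\Phi_X(\omega_X)$. We assume that
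\begin{equation}\label{eq:latt}
\Phi_X=0\ \mbox{ if }\operatorname{diam}_\infty X>r_0,\qquad \sum_{X\ni v}\|\Phi_X\|_\infty\le J\ \mbox{ for all }v.
\end{equation}
The temperature and any boundary condition on $\Lambda$ are absorbed in $\Phi$, which need not be translation invariant. In this setting $h$ is the canonical measure, proportional to $e^{-H}$ on $\{|\omega|=N\}$. The measure $g_{A,\mu}(\cdot|\omega)$ is proportional to $e^{-H+\mu|\omega|}$ with the sites outside $A$ held fixed, and (\ref{eq:mix}) is read with $\theta_A=\mu_A$.

\begin{theorem}\label{thm:lattice}
Assume (\ref{eq:latt}) and $\epsilon n\le N\le(1-\epsilon)n$, where $\epsilon>0$. There are $C$ and $k_0$, depending only on $d,r_0,J,\epsilon$, with the following property. For $k_0\le k\le n^{2/3}$ there are functions $\mu_A$ with $|\mu_A|\le C$ such that every distribution $p$ on $\{|\omega|=N\}$ satisfies
$$\Av_A\, D\big(p_A\,\|\,g_A[p]\big)\le C\,\frac kn\,\big(D(p\|h)+\log n\big)+C\,\frac{k^3}{n^2}.$$
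\end{theorem}

One consequence is a finite theorem of de Finetti type. Call $P$ \emph{$H$-invariant} if $e^{H(\omega)}P(\omega)$ is unchanged by permutations of the sites. For $H=0$ this is exchangeability.

\begin{corollary}
Let $H$ and $k$ be as in Theorem \ref{thm:lattice}, and let $P$ be $H$-invariant and supported on $\{\epsilon n\le|\omega|\le(1-\epsilon)n\}$. There are mixtures $G_A$ of the distributions $g_{A,\mu}(\cdot|\omega)$ with $\Av_A D(P_A\|G_A)\le C(k\log n/n+k^3/n^2)$.
\end{corollary}
\begin{proof}
$P$ is a mixture over $N$ of canonical measures. Apply Theorem \ref{thm:lattice} to each, with $p=h$, and use the joint convexity of $D$.
\end{proof}

The restriction to the scale $n^{2/3}$ cannot be removed from Theorem \ref{thm:lattice}. Consider the nearest-neighbour Ising model with $d=2$, plus boundary condition and inverse temperature $\beta>\beta_c$. It is a lattice gas whose particles are the minus spins. Write $m^*$ for its spontaneous magnetisation.

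\begin{theorem}\label{thm:converse}
For this model there is $\delta_c=\delta_c(\beta)>0$ with the following property. Let $h$ be the canonical measure with total magnetisation $m^*n-(\delta+o(1))n^{2/3}$, where $0<\delta<\delta_c$. If $k/n^{2/3}\to\infty$, then
$$\min_A\ \inf_G\ d_{TV}(h_A,G)\longrightarrow 2,$$
where $G$ ranges over all mixtures of the $g_{A,\mu}(\cdot|\omega)$, with arbitrary $\mu$ and $\omega$.
\end{theorem}

Thus $n^{2/3}$ is the exact threshold for the class of planar lattice gases. We do not show that it is sharp for $d\ge3$ or for the continuum fluid.

Earlier work on interacting systems is mainly of two kinds. The first permits phase transitions, and shows that limits of microcanonical or canonical measures are Gibbs measures or mixtures of them. See Aizenman, Goldstein and Lebowitz \cite{agl}, Georgii \cite{georgii1}, and Deuschel, Stroock and Zessin \cite{dsz}. The closest to Theorem \ref{thm:fluid} is Georgii's theorem \cite{georgii2} on spatially averaged microcanonical measures for particles. These results concern windows of fixed size. The second kind uses a local limit theorem, following Dobrushin and Tirozzi \cite{dt}. Cancrini and Martinelli \cite{cm} treat growing windows under a strong mixing condition, and Cancrini and Olla \cite{co} find correction terms when the derivatives of the free energy are bounded. Where these results apply they say more than ours, since they compare with a single Gibbs measure. However, their hypotheses keep the system away from phase transitions. We know of no earlier result that reaches the scale $n^{2/3}$ without such a hypothesis. This scale is known as that of droplet formation in the planar Ising model, and Theorem \ref{thm:converse} uses the large deviation estimate of Biskup, Chayes and Koteck\'y \cite{bck} for that regime.

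The method is as follows. At a phase transition, the energy or particle number of a window may fluctuate by order $k$, and need not be approximately normal. We therefore take $m$ separated windows at once, and make them almost independent by conditioning on their exterior. A necklace-splitting argument shows that their totals fall within $O(k)$ of the mean with probability at least an inverse power of $m$, whatever the individual laws. Correcting the remaining error inside a volume $mk$ costs entropy $O(k^2/(mk))$, up to a logarithmic term. As in Csisz\'ar \cite{csiszar}, this cost is shared among the $m$ windows. So we need $m\gg\sqrt k$, and there is room for this when $k^{3/2}\ll n$.

\section{Class of Potentials Considered}

Write $N_v=N_v(\omega)$ for the number of particles in the cell $v$.

\begin{definition}\label{def:P}
$\mathcal P$ is the class of even measurable $\phi:\re^d\to\re\cup\{\infty\}$ for which there are $a_1,a_2,a_3>0$ such that:
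\begin{enumerate}
\item $U(\omega)\ge\sum_v(a_1N_v^2-a_2N_v)$ for every $\omega$.
\item $|\phi(x)|\le a_3|x|^{-2d}$ for $|x|\ge1$.
\end{enumerate}
\end{definition}

The first condition is superstability \cite{ruelle2}. The class contains hard spheres of unit diameter in every dimension, and the untruncated Lennard-Jones potential $|x|^{-12}-|x|^{-6}$ for $d\le3$.

Let $j(M)$ be the supremum of the $j$ for which $U<\infty$ on a set of $j$-point configurations in $[0,M)^d$ of positive measure. The close-packing density is $\rho_{cp}=\limsup_{M\to\infty} j(M)/M^d$. It is infinite for the Lennard-Jones potential.

\begin{definition}\label{def:adm}
A sequence $(N,E)$, indexed by $L$, is \emph{admissible} if $N/n\to\rho\in(0,\rho_{cp})$ and there is $\epsilon>0$ such that, for large $L$:
\begin{enumerate}
\item $E\le n/\epsilon$.
\item $N$ independent uniform points of $\Lambda$ satisfy $U\le E-\epsilon n$ with probability at least $e^{-n/\epsilon}$.
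\end{enumerate}
\end{definition}

The second condition asks only that the entropy per unit volume is finite at a slightly lower energy. Hence $(N,E)$ is admissible whenever $(N/n,E/n)$ converges to an interior point of the region of finite thermodynamic entropy. This is the region below close packing and above the ground state energy \cite[Section 3.3]{ruelle1}.

\begin{lemma}\label{lem:apriori}
Let $\phi\in\mathcal P$ and let $(N,E)$ be admissible. Then $\sum_vN_v^2\le Cn$ almost surely under $h$, and $h(K\ge\kappa n)\to1$ for some $\kappa>0$.
\end{lemma}
\begin{proof}
The first claim follows from $U\le E$ and superstability. By (\ref{eq:micro}), $h(K<\kappa n)\le(\kappa/\epsilon)^\alpha e^{n/\epsilon}$. Since $\alpha\sim d\rho n/2$, this tends to zero for small $\kappa$.
\end{proof}

We next need estimates for a single window. Superstability gives $\phi\ge-2a_2$. Hence there is a summable function $\psi(z)=C(1+|z|)^{-2d}$ on $\Z^d$ such that, for $x$ in cell $u$ and $y$ in cell $v$,
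\begin{equation}\label{eq:psi}
\phi(x-y)\ge-\psi(u-v),\qquad |\phi(x-y)|\le\psi(u-v)\ \mbox{ if }|u-v|_\infty\ge2.
\end{equation}
Put $F_v(\eta)=\sum_u\psi(u-v)N_u(\eta)$. A configuration $\eta$ outside $A$ is \emph{mild} for $A$ if $\sum_{v\in A}F_v(\eta)^2\le k$. This implies that $\sum_{v\in A}F_v(\eta)\le k$.

In each window fix $\lfloor\ell/3\rfloor^d$ disjoint cubes $\Delta_v$ of side $3$, labelled by their central cells $v$. Given $\xi\subseteq A$ and $\eta$, let
$$\widetilde F_v=\sum_{u\in\Z^d}\psi(u-v)\max\{1,N_u(\xi\cup\eta)\}.$$
A central cell $v$ is \emph{open} if $\widetilde F_v\le C_*$ and $\Delta_v$ contains no particles, except possibly one in $v$ itself. The constant $C_*$ is chosen in the next lemma.

\begin{lemma}\label{lem:window}
Let $\phi\in\mathcal P$, $0<\beta_0<\beta_1$ and $0<\rho_0<\rho_1<\rho_{cp}$. There are constants $\mu_1,C_*,C,c>0$ such that the following hold for large $k$. Let $\eta$ be mild for $A$, let $\theta\in[\beta_0,\beta_1]\times[-\mu_1,\mu_1]$, and let $\xi$ be the positions under $g_{A,\theta}(\cdot|\eta)$.
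\begin{enumerate}
\item[(a)] $\ep|\xi|\le\rho_0k$ if $\mu=-\mu_1$, and $\ep|\xi|\ge\rho_1k$ if $\mu=\mu_1$.
\item[(b)] $Y=|\xi|+|U(\xi|\eta)|$ satisfies $\ep e^{cY}\le e^{Ck}$.
\item[(c)] The expected number of open cells is at least $ck$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $(a_2+F_v)N_v\le a_1N_v^2/2+(a_2+F_v)^2/(2a_1)$. So superstability, (\ref{eq:psi}) and mildness give
\begin{equation}\label{eq:lower}
U(\xi|\eta)\ge a_1|\xi|/2-Ck.
\end{equation}
Let $Z(\beta,\mu)$ be the Poisson expectation of $\exp(\mu|\xi|-\beta U(\xi|\eta))$. Using the empty configuration and (\ref{eq:lower}), we find $e^{-k}\le Z(\beta,\mu)\le\exp(C\beta k+e^\mu k)$.

(a) The function $z(\mu)=\log Z(\beta,\mu)$ is convex, with $z'(\mu)=\ep|\xi|$. Hence $z'(-\mu_1)\le(z(0)-z(-\mu_1))/\mu_1\le Ck/\mu_1$.

For the other bound take $\rho_2\in(\rho_1,\rho_{cp})$. Choose integers $M$ and $j>\rho_2(M+2)^d$, and a set of $j$-point configurations in a cube of side $M$ which has positive measure and bounded energy. Pack $A$ with $\lfloor\ell/(M+2)\rfloor^d$ cubes of side $M+2$. Consider the event that the central subcube of side $M$ in each holds one of these configurations, and that $A$ holds nothing else. Its Poisson probability is at least $e^{-Ck}$. On it $|\xi|\ge\rho_2k$, and $U(\xi|\eta)\le Ck$ by (\ref{eq:psi}) and mildness. Therefore
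$$z'(\mu_1)\ge(z(\mu_1)-z(0))/\mu_1\ge\rho_2k-Ck/\mu_1.$$
These constants do not depend on $\mu_1$, so (a) holds for large $\mu_1$.

(b) By (\ref{eq:lower}), $Y\le C(U(\xi|\eta)+Ck)$. Also $\ep\exp(\beta U(\xi|\eta)/2)=Z(\beta/2,\mu)/Z(\beta,\mu)\le e^{Ck}$.

(c) By (b) and mildness, $\ep\sum_{v\in A}\widetilde F_v\le Ck$. So for large $C_*$, the expected number of central cells with $\widetilde F_v\le C_*$ is at least $ck$. Let $\widetilde F_v^0\le\widetilde F_v$ be the value after $\Delta_v$ is emptied. Condition on the configuration outside $\Delta_v$, and suppose that $\widetilde F_v^0\le C_*$. Any $i$ particles in $\Delta_v$ then add energy at least $-Ci$, so $\Delta_v$ is empty with conditional probability at least $c$. In that case $v$ is open.
\end{proof}

\section{Two Local Lower Bounds}

The following two lemmas replace the local limit theorem used in \cite{johnson}. The first is an inequality of reverse Littlewood--Offord type. For random signs attached to unit vectors, Beck \cite{beck} proved such a bound with the sharp power of $m$; see also \cite{hjns}. We need arbitrary bounded summands, but any power will do.

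\begin{lemma}\label{lem:ball}
Let $X_1,\ldots,X_m$ be independent random vectors in $\re^r$, each taking values in a set of diameter at most $b$. Then $S=\sum_j(X_j-\ep X_j)$ satisfies
$$\pr(|S|\le2rb)\ge(2m)^{-r}.$$
\end{lemma}
\begin{proof}
We use the theorem of Hobby and Rice \cite{hr}, in the manner familiar from necklace splitting. It states that for integrable $u:[0,M]\to\re^r$ there is $s:[0,M]\to\{\pm1\}$, with at most $r$ sign changes, such that $\int su=0$. Apply it to the step function with values $u_1,\ldots,u_M$, where $|u_l|\le b$. Let $s_l$ be the value of $s$ just to the right of $l-1$. Since $s$ is non-constant on at most $r$ of the unit intervals, $|\sum s_lu_l|\le2rb$. We may take $s_1=1$, so $(s_l)$ belongs to a fixed list of at most $M^r$ sequences.

Let $S_i$ be the sum of $2^i$ independent copies of $S$, viewed as a sum of $M=2^im$ terms. Write $S_{i+1}=S_i+S_i'$, and let $u_l$ be the difference between the $l$th terms of $S_i$ and $S_i'$. For a fixed sequence in the list, exchange the $l$th terms whenever $s_l=-1$. This preserves the joint law, and the new sums are $(S_{i+1}\pm\sum s_lu_l)/2$. For every outcome, some sequence in the list puts both new sums within $rb$ of $S_{i+1}/2$. A union bound gives
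$$\pr(|S_{i+1}|\le x)\le(2^im)^r\,\pr(|S_i|\le x/2+rb)^2.$$
So for $\delta>0$, the numbers $q_i=\pr(|S_i|\le2rb+2^i\delta)$ satisfy $q_{i+1}\le(2^im)^rq_i^2$. By the law of large numbers $q_i\to1$. Iterating,
$$\log q_0\ge-r\sum_{i\ge0}2^{-i-1}\log(2^im)=-r\log(2m).$$
Finally let $\delta\downarrow0$.
\end{proof}

The second lemma passes from an approximate particle number to an exact one. A \emph{switch} is either empty or holds one particle, whose state lies in a probability space with measure $\nu_1$. Its reference law is $\nu=(\delta_\emptyset+\nu_1)/2$. We say that a random configuration $\xi$ \emph{has switches of strength $J$} if it can be encoded as $(\zeta,(y_v)_{v\in O})$, with $O=O(\zeta)$ a finite set, in such a way that:
\begin{enumerate}
\item $|\xi|$ is a function of $\zeta$ plus the number of occupied switches $y_v$.
\item Given $\zeta$, the density of $y$ with respect to $\nu^O$ is proportional to $\exp(-\sum_X\Psi_X(y_X))$, where $\Psi$ may depend on $\zeta$ and $\sum_{X\ni v}\|\Psi_X\|_\infty\le J$ for all $v$.
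\end{enumerate}

\begin{lemma}\label{lem:switch}
Given $J$ and $\epsilon>0$, there are $s_0,C,c>0$ with the following property. Let $s\ge s_0$, $0\le R\le cs$ and $N'\in\Z$. Let $\xi$ have switches of strength $J$, with $|O|\le s$. Let $G$ be an event of probability at least $s^{-3}$ on which $|O|\ge\epsilon s$ and $\big||\xi|-N'\big|\le R$. If the event $G^*$ contains every configuration obtained from one in $G$ by changing at most $R$ switches, then
$$\pr(\xi\in G^*,\ |\xi|=N')\ge s^{-C}e^{-CR^2/s}.$$
\end{lemma}
\begin{proof}
We introduce auxiliary bonds, as in Edwards and Sokal \cite{es}, in order to extract a Bernoulli part in the sense of McDonald \cite{mcdonald}. Given $\xi$, mark each $X$ independently with probability $1-\exp(\Psi_X(y_X)-\|\Psi_X\|_\infty)$. Let $I$ be the set of $v\in O$ which lie in no marked set, and let $\mathcal G$ be generated by $\zeta$, the marks and $y_{O\setminus I}$. An unmarked $X$ contributes the constant factor $\exp(-\|\Psi_X\|_\infty)$ to the joint density. Hence, given $\mathcal G$, the switches in $I$ are independent with law $\nu$. The number $B$ of them which are occupied is $\mathrm{Bin}(|I|,1/2)$.

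We have $\ep(|I|\mid\xi)\ge e^{-2J}|O|$ and $|I|\le s$. So on $G$, $\pr(|I|\ge c_1s\mid\xi)\ge c_1$, where $c_1=\epsilon e^{-2J}/2$. Put $t=\sqrt{2s\log s}$. By Hoeffding's inequality, $\pr(\big|B-|I|/2\big|>t)\le2s^{-4}$. Thus the event
$$G'=G\cap\{|I|\ge c_1s\}\cap\{\big|B-|I|/2\big|\le t\}$$
has probability at least $c_1s^{-3}/2$.

The integer $B^*=B+N'-|\xi|$ is $\mathcal G$-measurable. So is the event $\Gamma$ that $|I|\ge c_1s$ and $\big|B^*-|I|/2\big|\le R+t$, and $G'\subseteq\Gamma$. For suitable $s_0$ and $c$, we have $0\le B^*\le|I|$ on $\Gamma$. The standard bound $2^{-i}\binom ij\ge(i+1)^{-1}\exp(-4(j-i/2)^2/i)$ then gives
$$\pr(B=B^*\mid\mathcal G)\ge s^{-C}e^{-CR^2/s}\quad\mbox{on }\Gamma.$$

On $\Gamma$, form $\xi^*$ from $\xi$ as follows. If $B\ge B^*$, empty $B-B^*$ uniformly chosen occupied switches of $I$. Otherwise fill $B^*-B$ uniformly chosen empty ones with independent samples from $\nu_1$. By symmetry, the law of $\xi^*$ given $\mathcal G$ is the law of $\xi$ given $\mathcal G$ and $B=B^*$. On $G'$ we have changed at most $R$ switches, so $\xi^*\in G^*$. Therefore
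$$\pr(\xi\in G^*,\ |\xi|=N'\mid\mathcal G)\ge s^{-C}e^{-CR^2/s}\,\pr(G'\mid\mathcal G),$$
and we take expectations.
\end{proof}

\section{Conditioning and Projection onto Windows}

We shall use the superadditivity of relative entropy: if $Q=\prod_jQ_j$, then $\sum_jD(P_j\|Q_j)\le D(P\|Q)$. The lattice gas shows the argument in its simplest form, so we treat it first.

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
Fix a periodic array of cubes of side $\ell$, separated by corridors of width $r_0$. Let $A_1,\ldots,A_m$ be their non-empty intersections with $\Lambda$, of total size $n'$. If $k_0$ is large, the corridors contain at most $2dr_0n/\ell\le\epsilon n/2$ sites of $\Lambda$. For every configuration $\eta$ on the corridors, $N'=N-|\eta|$ therefore lies in $[\epsilon n/2,\,n'-\epsilon n/2]$.

No interaction meets two of the $A_j$. So for every $\mu$, the law $h(\cdot|\eta)$ is the product $Q=\prod_jg_{A_j,\mu}(\cdot|\eta)$ conditioned on $|\xi|=N'$. Under $Q$, the conditional log-odds that a site is occupied lie within $2J$ of $\mu$. Hence there is $\mu=\mu(\eta)$, with $|\mu|\le C$, for which $\ep_Q|\xi|=N'$.

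Lemma \ref{lem:ball} gives $Q(\big||\xi|-N'\big|\le2k)\ge1/(2n)$. Apply Lemma \ref{lem:switch} with every site of $\bigcup_j A_j$ a switch, $s=n$ and $R=2k$. We obtain $Q(|\xi|=N')\ge n^{-C}e^{-Ck^2/n}$, and so
\begin{align*}
D(p(\cdot|\eta)\|Q)&=D(p(\cdot|\eta)\|h(\cdot|\eta))-\log Q(|\xi|=N')\\
&\le D(p(\cdot|\eta)\|h(\cdot|\eta))+C(\log n+k^2/n).
\end{align*}
Set $\mu_{A_j}=\mu(\eta)$, and average over $\eta$ under $p$. Superadditivity, joint convexity and the chain rule give
$$\sum_jD\big(p_{A_j}\|g_{A_j}[p]\big)\le D(p\|h)+C(\log n+k^2/n).$$
The array has $(\ell+r_0)^d\le Ck$ translates, and each window is a whole cube of exactly one of them. We use that translate to define $\mu_A$. Sum over the translates, and divide by the number of windows, which is at least $cn$.
\end{proof}

For the fluid, the potential may have infinite range, so we keep the windows far apart by placing them sparsely at random.

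\begin{proof}[Proof of Theorem \ref{thm:fluid}]
Until Step 5 all measures refer to positions only. Put $m=\lfloor\min(k,n^{1/2}k^{-1/4})\rfloor$. Then
\begin{equation}\label{eq:m}
m\le k,\qquad k/m^2\to0,\qquad mk/n\to0.
\end{equation}

\emph{Step 1: choice of windows.} Let $\omega$ have law $h$, and let $A_1,\ldots,A_m$ be uniform random windows, independent of each other and of $\omega$. Call $j$ \emph{isolated} if $\dist(A_i,A_j)\ge\ell$ for all $i\ne j$. Let $\eta_0$ be the part of $\omega$ outside the isolated windows. Call $j$ \emph{good} if it is isolated and $\eta_0$ is mild for $A_j$. Let $\eta\supseteq\eta_0$ be the part of $\omega$ outside the good windows. Let $\mathcal F$ be generated by $A_1,\ldots,A_m$ and $\eta$; it determines $\eta_0$ and the set of good indices.

An index fails to be isolated with probability at most $Cmk/n$. For isolated $j$, Cauchy--Schwarz gives $F_v(\eta_0)^2\le C\sum_{u\notin A_j}\psi(u-v)N_u^2$. At most $Ck\min(1,|u-v|/\ell)$ windows contain $v$ but not $u$. By Lemma \ref{lem:apriori},
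$$\ep\Big(\I(j\mbox{ isolated})\sum_{v\in A_j}F_v(\eta_0)^2\Big)\le Ck\sum_z\psi(z)\min(1,|z|/\ell)=o(k).$$
Hence each $j$ is good with probability $1-o(1)$.

Given $\omega$, the counts $n_j=|\omega\cap A_j|$ are independent, and $\ep(n_j^2\mid\omega)\le Ck^2$ by Lemma \ref{lem:apriori}. The same lemma shows that the $o(n)$ cells within distance $\ell$ of $\partial\Lambda$ hold $o(n)$ particles. So $\ep(n_j\mid\omega)=(\rho+o(1))k$, uniformly in $\omega$. Also $\ep(n_j\I(j\mbox{ not good}))=o(k)$ by Cauchy--Schwarz. Let $m'$ be the number of good windows, and let $N'=N-|\eta|$ be the number of particles in them. It follows that $m'/m\to1$ and $N'/(mk)\to\rho$ in probability.

\emph{Step 2: interaction between windows.} Put
$$b_{ij}=a_3\dist(A_i,A_j)^{-2d}\ \mbox{ if }\dist(A_i,A_j)\ge\ell,\qquad b_{ij}=0\ \mbox{ otherwise},$$
and let $b_j=\sum_{i\ne j}b_{ij}$. Summing over the position of $A_i$ gives $\ep(b_{ij}\mid A_j,\omega)\le C/(nk)$. Therefore
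\begin{equation}\label{eq:V}
V=\sum_jb_j(n_j^2+k^2)\quad\mbox{satisfies}\quad\ep V\le Cm^2k/n=o(m).
\end{equation}
This is where the exponent $2d$ is needed. Write $\overline V=\ep(V\mid\mathcal F)$.

For any contents $\xi=(\xi_j)$ of the good windows, write
$$U(\xi\cup\eta)=U(\eta)+S(\xi)+W(\xi),\qquad S(\xi)=\sum_{j\ \rm good}U(\xi_j|\eta_0).$$
The term $W$ consists of interactions between distinct isolated windows. So $|W|\le\sum_{j\ \rm isolated}b_j|(\xi\cup\eta)\cap A_j|^2$. The counts of the isolated windows which are not good are $\mathcal F$-measurable. Hence
\begin{equation}\label{eq:W}
|W|\le V\ \mbox{ for the true contents},\qquad |W(\xi)|\le C\overline V\ \mbox{ if all }|\xi_j|\le Ck.
\end{equation}

Put $E'=E-U(\eta)$. Superstability gives $E'\le C_0n$ for a constant $C_0$. For the true contents, (\ref{eq:lower}) gives $E'=K+S+W\ge K-Cmk-V$. Fix $0<\rho_0<\rho<\rho_1<\rho_{cp}$. By Lemma \ref{lem:apriori} and the above, the $\mathcal F$-measurable event
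$$\Omega=\{m'\ge m/2,\quad\rho_0m'k\le N'\le\rho_1m'k,\quad\kappa n/2\le E'\le C_0n,\quad\overline V\le m\}$$
has probability $1-o(1)$. In Steps 3 and 4 we condition on $\mathcal F$ and work on $\Omega$.

\emph{Step 3: choice of parameters.} Fix $\beta_0<\beta_1$ such that $\alpha/\beta_0\ge2C_0n$ and $\alpha/\beta_1\le\kappa n/4$ for large $n$. Take $\mu_1$ from Lemma \ref{lem:window}, and let $Q=\prod_{j\ \rm good}Q_j$, where $Q_j=g_{A_j,\theta}(\cdot|\eta_0)$.

The mean $\ep_Q|\xi|$ is continuous in $\theta$ and strictly increasing in $\mu$. By Lemma \ref{lem:window}(a), for each $\beta\in[\beta_0,\beta_1]$ it equals $N'$ at a unique $\mu(\beta)\in[-\mu_1,\mu_1]$, which is continuous in $\beta$. Along this curve $\ep_QS$ is continuous, and $|\ep_QS|\le Cmk=o(n)$ by part (b). By the Intermediate Value Theorem we can solve
\begin{equation}\label{eq:match}
\ep_Q|\xi|=N',\qquad\ep_QS+\alpha/\beta=E'.
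\end{equation}
Let $\theta$ be the solution with the least $\beta$. It is $\mathcal F$-measurable.

Regard $K=E'-S-W$ as a function of $\xi$. Put $x=\beta K/\alpha$ and $T=\alpha(x-1-\log x)\ge0$, with $T=\infty$ if $x\le0$. Then $K_+^\alpha$ is a constant multiple of $e^{\beta K-T}$. By (\ref{eq:micro}), the conditional law $P$ of the contents of the good windows satisfies
$$\frac{dP}{dQ}=\frac1w\,\I(|\xi|=N')\,e^{-T-\beta W},$$
where $w$ is the normalising constant. With (\ref{eq:W}), this gives
\begin{equation}\label{eq:ent}
D(P\|Q)+\ep_PT=-\beta\ep_PW-\log w\le\beta\overline V-\log w.
\end{equation}

\emph{Step 4: a lower bound on $w$.} Let $X_j=(|\xi_j|,U(\xi_j|\eta_0))\in\re^2$. By Lemma \ref{lem:window}(b), $\ep_Q|X_j|^2\le Ck^2$, and $Q(|X_j|>C_1k)\le e^{-2k}$ for some $C_1$. Since $m\le k$, the event that all $|X_j|\le C_1k$ has probability at least $1/2$. Conditioning on it keeps the $X_j$ independent, and moves the mean of their sum by at most $Cmke^{-k}=o(1)$. By Lemma \ref{lem:ball} and (\ref{eq:match}), the event
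\begin{equation}\label{eq:G}
\big||\xi|-N'\big|\le Ck,\qquad|S-\ep_QS|\le Ck,\qquad|\xi_j|\le Ck\ \mbox{ for all }j
\end{equation}
has $Q$-probability at least $1/(8m^2)$.

Let $O$ be the set of open cells in the good windows, where openness in $A_j$ is defined from $\xi_j$ and $\eta_0$. The numbers of open cells in different windows are independent and at most $k$. By Lemma \ref{lem:window}(c) and Hoeffding's inequality, $Q(|O|<cmk)\le e^{-cm}$. So the intersection $G$ of (\ref{eq:G}) with $\{|O|\ge cmk\}$ has $Q(G)\ge(mk)^{-3}$.

We claim that the open cells are switches of bounded strength, with $\zeta$ consisting of $O$ and the configuration outside it. Replace the contents of open cells by any others with at most one particle in each. This changes no $\widetilde F_v$, and the cubes $\Delta_v$ are disjoint, so it does not change $O$. The Poisson process on a cell, conditioned to have at most one point, has law $\nu$ with $\nu_1$ uniform. The cells adjacent to an open cell are empty. So by (\ref{eq:psi}), the one-body terms are bounded by $\beta_1C_*+\mu_1$ and the two-body terms by $\beta_1\psi(u-v)$. This proves the claim. For the same reason, changing one switch alters $S$ by at most $2C_*$.

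Apply Lemma \ref{lem:switch} with $s=mk$ and $R=Ck$. With $Q$-probability at least $(mk)^{-C}e^{-Ck/m}$, we have $|\xi|=N'$ and (\ref{eq:G}) holds with a larger constant. On this event $|W|\le C\overline V\le Ck$ by (\ref{eq:W}). Then $|K-\alpha/\beta|\le Ck$ by (\ref{eq:match}), so $T\le Ck^2/n\le Ck/m$. This bounds $w$ from below, and (\ref{eq:ent}) becomes
$$D(P\|Q)+\ep_PT\le C\big(\overline V+\log(mk)+k/m\big).$$
By (\ref{eq:m}) and (\ref{eq:V}), the right side has expectation $o(m)$. Let $\Omega_1=\Omega\cap\{1\mbox{ is good}\}$, an event of probability $1-o(1)$. Superadditivity and the symmetry between the labels give
\begin{equation}\label{eq:final}
\ep\big(\I(\Omega_1)\,D(P_1\|Q_1)\big)\to0,\qquad\ep\big(\I(\Omega)\,T\big)=o(m).
\end{equation}

\emph{Step 5: momenta and the full boundary condition.} We work on $\Omega_1$. Diaconis and Freedman \cite{df} show that $i\le M-4$ coordinates of a uniform point on the sphere of radius $\sigma\sqrt M$ in $\re^M$ are within $2(i+3)/(M-i-3)$ of $N(0,\sigma^2I_i)$ in total variation. Apply this to the momenta in $A_1$, given $\omega$ and the windows. Here $M=dN$, $i=dn_1$ and $\sigma^2=K/(\alpha+1)$. Since $\ep n_1\le Ck=o(n)$, the error tends to zero in probability. The relative entropy of $N(0,\sigma^2I_i)$ from $N(0,I_i/\beta)$ is $i(y-1-\log y)/2$, where $y=x\alpha/(\alpha+1)$. By (\ref{eq:final}), $(x-1)^2n/m\to0$ in probability. As $mk/n\to0$, this relative entropy also tends to zero in probability.

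Next, the positions under $g_{A_1,\theta}(\cdot|\omega)$ have density proportional to $e^{-\beta W_1}$ with respect to $Q_1$, where $W_1$ is the interaction with the other isolated windows. We have $|W_1(\xi_1)|\le\tau|\xi_1|$, where $\tau=\sum_{i\ne1}b_{1i}n_i$, and $\ep(k\tau)\le Cmk/n\to0$. For small $\tau$, Lemma \ref{lem:window}(b) and Jensen's inequality give $\ep_{Q_1}|e^{-\beta W_1}-1|\le e^{Ck\tau}-1$. So the total variation distance between these two laws tends to zero in probability.

Define $\theta$ to be $(\beta_0,0)$ off $\Omega_1$. For fixed $A_1,\ldots,A_m$, it is then a function of $\omega\setminus A_1$, and we use it as $\theta_{A_1}$. We pass from $h_{A_1}$ to $g_{A_1}[h]$ by three replacements on $\Omega_1$. First, given $\omega$, replace the momenta by independent $N(0,I_d/\beta)$ variables. Second, given $\mathcal F$, replace $P_1$ by $Q_1$, using (\ref{eq:final}). Third, replace the boundary condition $\eta_0$ by $\omega\setminus A_1$. Each has expected cost $o(1)$ in total variation, and so does the complement of $\Omega_1$. Thus $d_{TV}(h_{A_1},g_{A_1}[h])$ has mean $o(1)$ over the choice of $A_1,\ldots,A_m$. For each $A_1$, fix the choice of $A_2,\ldots,A_m$ which minimises it.
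\end{proof}

\section{A converse}

The canonical measure of Theorem \ref{thm:converse} describes a supersaturated vapour. Its local statistics are those of a chemical potential of order at least $n^{-1/3}$, which a window with $k\gg n^{2/3}$ is large enough to detect. But a Gibbs distribution in such a window, at such a chemical potential, leaves the vapour phase whatever its boundary condition. The proof makes these two statements precise.

Let $\pr$ be the zero-field Ising measure on $\Lambda$, with plus boundary condition and $\beta>\beta_c$. Let $M_A$ be the sum of the spins in $A$. We use two known estimates. First, Theorem 1.1 and Proposition 2.1 of \cite{bck} give $\delta_c>0$ such that, for possible values $M$ of $M_\Lambda$ with $(m^*n-M)/n^{2/3}\to x\in(0,\delta_c)$,
\begin{equation}\label{eq:bck}
n^{-1/3}\log\pr(M_\Lambda=M)\to-x^2/(2\chi),
\end{equation}
where $\chi\in(0,\infty)$ is the susceptibility. Second,
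\begin{equation}\label{eq:surface}
\pr(M_A\le m^*k/2)\le Ce^{-c\ell}.
\end{equation}
For the infinite-volume plus state this is due to Schonmann \cite{schonmann}, and to Chayes, Chayes and Schonmann \cite{ccs} for all $\beta>\beta_c$. It holds for $\pr$ because $\pr$ stochastically dominates that state.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Write $h=\pr(\cdot\mid M_\Lambda=M)$. All estimates below are uniform in $A$. Let $I_A$ be the set of even sites of $A$ whose four neighbours lie in $A$ and have spin plus. Let $f_A$ be the proportion of minus spins in $I_A$. Under $g_{A,\mu}(\cdot|\omega)$, given the odd spins, the spins in $I_A$ are independent, and each is minus with probability $q(\mu)=(1+e^{8\beta-\mu})^{-1}$. Put $q=q(0)$. We shall use the event
$$\mathcal T=\{M_A\ge m^*k/2,\quad|I_A|\ge c_1k,\quad f_A\ge q+\epsilon n^{-1/3}/2\},$$
which depends only on the spins in $A$.

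We first show that $h(\mathcal T)\to1$ for small $c_1,\epsilon>0$. Under $\pr$, a $3\times3$ square is entirely plus with probability at least $c$, given all the other spins. Using disjoint squares centred at even sites, we get $\pr(|I_A|<c_1k)\le e^{-ck}$ and $\pr(|I_\Lambda|<c_1n)\le e^{-cn}$. By (\ref{eq:bck}), $h\le e^{Cn^{1/3}}\pr$, and by hypothesis $\ell/n^{1/3}\to\infty$. With (\ref{eq:surface}), it follows that $M_A\ge m^*k/2$, $|I_A|\ge c_1k$ and $|I_\Lambda|\ge c_1n$ all hold with $h$-probability $1-o(1)$.

Let $\mathcal G$ be generated by the odd spins and the even spins outside $I_\Lambda$. Under $\pr$, given $\mathcal G$, the number $B$ of minus spins in $I_\Lambda$ is $\mathrm{Bin}(|I_\Lambda|,q)$. The event $M_\Lambda=M$ reads $B=b$, for a $\mathcal G$-measurable integer $b$. Put $t=\lfloor\epsilon n^{2/3}\rfloor$. If $|I_\Lambda|\ge c_1n$ and $0\le b\le(q+\epsilon n^{-1/3})|I_\Lambda|$, then
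$$\frac{\pr(B=b+t\mid\mathcal G)}{\pr(B=b\mid\mathcal G)}=\prod_{i=0}^{t-1}\frac{(|I_\Lambda|-b-i)\,q}{(b+i+1)(1-q)}\ge(1-C\epsilon n^{-1/3})^t\ge e^{-C\epsilon^2n^{1/3}},$$
with constants independent of $\epsilon$. Take expectations and use (\ref{eq:bck}), with $\delta+2\epsilon<\delta_c$:
\begin{align*}
h\big(|I_\Lambda|\ge c_1n,\ f_\Lambda\le q+\epsilon n^{-1/3}\big)&\le e^{C\epsilon^2n^{1/3}}\,\frac{\pr(M_\Lambda=M-2t)}{\pr(M_\Lambda=M)}\\
&\le\exp\big((C\epsilon^2-2\delta\epsilon/\chi+o(1))\,n^{1/3}\big).
\end{align*}
Fix $\epsilon$ so small that this tends to zero. Under $h$, given $\mathcal G$, the minus spins in $I_\Lambda$ form a uniform subset of size $b$, and $I_A\subseteq I_\Lambda$. So $f_A$ has conditional mean $f_\Lambda$ and variance at most $1/|I_A|$. This variance is $o(n^{-2/3})$ when $|I_A|\ge c_1k$, and Chebyshev's inequality gives $h(\mathcal T)\to1$.

Now let $g=g_{A,\mu}(\cdot|\omega)$, with $\mu$ and $\omega$ arbitrary. If $\mu\le\epsilon n^{-1/3}$, then $q(\mu)\le q+\epsilon n^{-1/3}/4$. Chebyshev's inequality, given the odd spins, shows that $g(\mathcal T)\le Cn^{2/3}/k\to0$.

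If $\mu>\epsilon n^{-1/3}$, reverse all the spins in $A$. This adds $M_A$ particles, and alters the interaction only on the $4\ell$ boundary edges. Hence
$$g(\mathcal T)\le g(M_A\ge m^*k/2)\le\exp\big(8\beta\ell-\epsilon m^*n^{-1/3}\ell^2/2\big)\to0.$$
Both bounds are uniform in $\mu$ and $\omega$. So $G(\mathcal T)\to0$ uniformly over mixtures $G$, and $d_{TV}(h_A,G)\ge2(h(\mathcal T)-G(\mathcal T))\to2$.
\end{proof}

\end{document}
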